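# Optimal Sampling Bounds for Time Series Forecasting via Learned Convolutionally Low-Rank Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** Liu [1] proved that Learning-Based Convolution Nuclear Norm Minimization (LbCNNM) recovers a series of length $m$ from an arbitrary fraction $1-\mathcal O(1/r)$ of its entries, where $r$ is the convolution rank of the transformed series. We show that a vanishing fraction is enough. For most orthogonal transformations and kernel sizes proportional to $m$, the threshold is $\Theta\big((r\ln(em/r)/m)^{1/3}\big)$, and no orthogonal transformation does better than order $(r/m)^{1/3}$. When the training data span a generic $d$-dimensional subspace, a learned transformation into $\mathbb R^q$ attains the optimal order $(d/q)^{1/3}$, down to $\mathcal O(d\ln(em/d))$ observations. Highly overcomplete transformations therefore help, although coherence bounds cannot detect this. For a prescribed sampling set, as in forecasting, we determine the smallest admissible $q$ with a sharp leading constant. Finally, we strengthen the theorems of [1] for every transformation: the coherences of the target disappear, the constant becomes optimal, and the noise bound no longer grows with the kernel size.

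**Index Terms—** compressed sensing, time series forecasting, convolution nuclear norm, overcomplete dictionary, arbitrary sampling, coherence.

## 1 Introduction

To forecast a series is to fill in its last entries. Liu and Zhang [2] accordingly treated forecasting as a completion problem in which nothing is assumed about the locations of the missing values.

**Problem 1.1 (Vector Completion with Arbitrary Sampling).** Restore $y\in\mathbb R^m$ from $\mathcal P_\Omega(y)$, where $\Omega\subset\{1,\dots,m\}$ is arbitrary and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

For this problem Liu [1] proposed LbCNNM:
$$\min_{x\in\mathbb R^m}\|\mathcal A_k(Ax)\|_*\quad\text{s.t.}\quad\|\mathcal P_\Omega(x-\tilde y)\|_2\le\epsilon. \tag{1}$$
Here $A\in\mathbb R^{q\times m}$ is a learned *transformation*, meaning $A^TA=I_m$, and $\mathcal A_k(\cdot)$ is the convolution matrix with kernel size $k=\beta q\le q$. The observation always obeys $\|\mathcal P_\Omega(\tilde y-y)\|_2\le\epsilon$. We say that LbCNNM *recovers* $y$ if $y$ is the unique minimizer when $\epsilon=0$.

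Let $\rho_0=|\Omega|/m$ and $r=\operatorname{rank}\mathcal A_k(Ay)$. The main theorem of [1] guarantees recovery if
$$\rho_0>1-\frac{0.25k}{\mu mr}, \tag{2}$$
where $\mu$ combines three coherence parameters. With $0.22$ in place of $0.25$, the error under noise is at most $(1+\sqrt2)(38\sqrt k+2)\epsilon$. It was also observed in [1] that $\mu$ tends to grow with $q/m$, and overcoming this *coherence issue* for $q\gg m$ was left open.

The closest later guarantee has the same form. The inductive variant of Li et al. [3], when given the exact convolution eigenvectors of the target, succeeds if $\rho_0>1-0.5k/(\mu'mr)$ for a coherence $\mu'\ge1$. Its noise bound is also of order $\sqrt k\epsilon$. Other extensions concern interval forecasts [4] and random sampling with reflective boundaries [5].

Bounds of this form require almost the whole series to be observed. We show that this is far from the true behavior of LbCNNM. Our contributions are as follows.

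- We replace $1-\mathcal O(1/r)$ by a cube-root law for most transformations. We prove that it is tight for them, and that no transformation improves the exponent $1/3$.
- We give a guarantee for every transformation that strictly contains both theorems of [1].
- We resolve the coherence issue for low-rank training data. A simple learning method attains the optimal sampling bound, which decreases as $q$ grows.
- For a prescribed $\Omega$, we give a necessary and asymptotically sufficient condition for a successful transformation to exist.

Adversarial erasure of the rows of Gaussian matrices was studied in [6], [7], [8]. In particular, Han and Xu [8] showed that the smallest fraction $\rho$ of the entries of a Gaussian vector carries a fraction of order $\rho^3$ of its energy, and their strong restricted isometry property has a condition of the same cubic form as ours. We use this phenomenon too. What is new is the recovery guarantee for (1) at that rate, a converse valid for all transformations, and the constructions that attain it. We also use Schechtman's increment argument [9], Kashin's theorem [10], [11], and the usual null space approach to nuclear norm minimization [12].

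Section 2 fixes notation. Section 3 states the results and the learning methods, Section 4 contains the proofs, and Section 5 concludes.

## 2 Notations and Preliminaries

### 2.1 Summary of Main Notations

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The number of missing entries is $h=m-|\Omega|$. The indicator of a set $S$ is $\mathbf 1_S$, and $\mathbf 1_j$ is the $j$th standard basis vector. The letters $C,c,c_0,c_1$ denote positive absolute constants, and $C,c$ may change between occurrences. A *Haar* matrix is a uniformly random orthogonal matrix. Throughout, $\rho\in(0,1]$ is such that $\rho m$ is an integer.

### 2.2 Discrete Fourier Transform

Index $\mathbb R^q$ by $\mathbb Z_q$, and write $\hat z=Fz$ with $F_{jt}=e^{-2\pi\mathrm i jt/q}$. The *spectrum* of $z$ is the support of $\hat z$. The Hartley matrix
$$H=(\operatorname{Re}F+\operatorname{Im}F)/\sqrt q$$
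is symmetric and orthogonal. It is the matrix $V_FU_F^T$ of [1].

For real $z$ we have $\sqrt q\,(Hz)_{\pm j}=\operatorname{Re}\hat z_j\pm\operatorname{Im}\hat z_j$. Hence, on any symmetric set $J=-J$, the vector $\hat z$ vanishes exactly when $Hz$ does, and
$$\|\hat z_J\|_1\ge\sqrt q\,\|(Hz)_J\|_1. \tag{3}$$

### 2.3 Convolution Matrix

With $T$ the cyclic shift, $\mathcal A_k(z)=[z,Tz,\dots,T^{k-1}z]$. Put $N(z)=\|\mathcal A_k(z)\|_*$. Let $\Phi$ consist of the first $k$ columns of $F/\sqrt q$, and denote its rows by $\phi_j$. Then $\Phi^*\Phi=I_k$, $\|\phi_j\|_2^2=\beta$, and
$$X(z):=\operatorname{diag}(\hat z)\Phi=q^{-1/2}F\mathcal A_k(z).$$
Thus $N(z)=\|X(z)\|_*$, and
$$\langle X(z),X(w)\rangle=k\langle z,w\rangle,\qquad \sqrt k\|z\|_2\le N(z)\le k\|z\|_2,\qquad\|X(z)\|\le\|\hat z\|_\infty. \tag{4}$$

Since $\Phi$ is a Vandermonde matrix, the convolution rank $\operatorname{rank}\mathcal A_k(z)$ equals $\min(k,\|\hat z\|_0)$. Summing a geometric series shows that $\Pi=\Phi\Phi^*$ obeys
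$$|\Pi_{jl}|\le 1/(2t)\quad\text{when $j$ and $l$ are at cyclic distance } t\ge1. \tag{5}$$

For $S\subset\mathbb Z_q$, let $X_S(z)$ consist of the rows of $X(z)$ indexed by $S$. Let $P_S$ be the orthogonal projection of $\mathbb C^k$ onto $\operatorname{span}\{\phi_j^*:j\in S\}$, and let $P_S^\perp=I_k-P_S$. The matrix $P_S$ is real if $S=-S$, and
$$\sum_j\|\phi_jP_S\|_2^2=\operatorname{rank}P_S\le|S|. \tag{6}$$

### 2.4 Training Subspace

The letter $\mathcal W$ denotes a subspace of $\mathbb R^m$ of dimension $d\ge1$, with orthonormal basis $U\in\mathbb R^{m\times d}$. In applications it is the column space of the training matrix, or a leading principal subspace. Put
$$G=U^T\mathcal P_\Omega U,\qquad\lambda=\lambda_{\min}(G),\qquad\eta=\sqrt{d/q+1/k}.$$
Thus $\lambda$ is the smallest fraction of its energy that a series in $\mathcal W$ can place on $\Omega$.

### 2.5 Coherence

With $A_i$ the $i$th column of $A$, the convolutional transformation coherence of [1] is
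$$\bar\mu(A)=\max_i\sum_{t\in\mathbb Z_q}|A_i^TT^tA_i|\ge1.$$
The parameter in (2) is $\mu=\max(\hat\mu_2\bar\mu(A),\mu_A)$, where $\hat\mu_2\ge1$ and $\mu_A$ depend on the singular vectors of $\mathcal A_k(Ay)$. We use only that $\mu\ge\bar\mu(A)$. Since $|FA_i|^2$ is the Fourier transform of the autocorrelation of $A_i$,
$$|(FA)_{ji}|^2\le\bar\mu(A)\quad\text{for all } i,j. \tag{7}$$

## 3 Analyses and Learning Methods

### 3.1 Recovery Conditions of LbCNNM

The first theorem concerns most transformations with a given range.

**Theorem 3.1 (Most Transformations).** *Fix a transformation $A_0\in\mathbb R^{q\times m}$, and let $A=A_0O^T$ with $O$ Haar. Suppose that $1\le r<k$ and*
$$\rho\ge C\Big(\frac{r}{\beta m}\ln\frac{ek}{r}\Big)^{1/3}.$$
*With probability at least $1-4e^{-c\rho^3m}$, the following holds simultaneously for all $y$ with $\operatorname{rank}\mathcal A_k(Ay)\le r$ and all $\Omega$ with $\rho_0\ge\rho$. Every solution $x$ of (1) satisfies*
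$$\|x-y\|_2\le48\rho^{-3/2}\epsilon .$$
*In particular, LbCNNM recovers $y$.*

The set $\Omega$ may be chosen with full knowledge of $A$ and $y$. For fixed $\beta$ and $q/m$, and $r=o(m)$, the forecast horizon can be $(1-o(1))m$, whereas (2) allows $\mathcal O(m/r)$. The theorem covers the PCA transformation $H[U_Y^T;0]$ of [1] whenever the principal basis $U_Y$ is Haar.

**Theorem 3.2 (Lower Bounds).**

*(a) Let $A$ be any transformation and $\mathcal W$ any subspace with $d\ge2$. If LbCNNM recovers every $y\in\mathcal W$ from every $\Omega$ with $\rho_0=\rho$, then*
$$\rho\ge\frac1{100}\Big(\frac dq+\frac1k\Big)^{1/3}.$$

*(b) Let $q=m$, let $A$ be Haar, and let $2\le r<k$. Suppose that $\rho\le c$ and $\rho^3\le c\beta(r/m)\ln(1/\rho)$. With probability at least $1-4e^{-\rho m}$, LbCNNM fails for some $y$ with $\operatorname{rank}\mathcal A_k(Ay)\le r$ and some $\Omega$ with $\rho_0=\rho$.*

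When $q=m$, the vectors $y$ for which $Ay$ has its spectrum in a fixed symmetric set of size $r$ form an $r$-dimensional subspace. So, for $2\le r<k$, part (a) shows that every orthogonal transformation needs $\rho\ge(r/m)^{1/3}/100$. For fixed $\beta$, Theorem 3.1 and part (b) show that the threshold for most of them is
$$\Theta\Big(\big(\tfrac rm\ln\tfrac{em}{r}\big)^{1/3}\Big).$$

Some exceptional transformations do need $1-\mathcal O(1/r)$. The next theorem gives the sharp bound of that type.

**Theorem 3.3 (Every Transformation).** *Let $r=\operatorname{rank}\mathcal A_k(Ay)\ge1$, and suppose that*
$$\rho_0>1-\frac{k}{(1+\sqrt\beta)\,\bar\mu(A)\,mr}, \tag{8}$$
*that is, $\tau:=(1+\sqrt\beta)\bar\mu(A)hr/k<1$. Then every solution $x$ of (1) satisfies*
$$\|x-y\|_2\le2\,\frac{1+\tau}{1-\tau}\,\epsilon.$$
*Conversely, if $1/\beta$ is an integer and $\delta>0$, there is an instance with $k/q=\beta$ and $\tau<1+\delta$ on which recovery fails.*

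Condition (2) implies $\tau<1/2$. The noisy hypothesis of [1] implies $\tau<0.44$, so its error bound $(1+\sqrt2)(38\sqrt k+2)\epsilon$ improves to $5.2\epsilon$. For the value $\beta=1/2$ recommended in [1], the constant $0.25$ becomes the optimal $2-\sqrt2$. For $A=I_m$ and $k=m$, condition (8) is the classical $2hr<m$ of Donoho and Stark [13].

### 3.2 Learning Methods

#### 3.2.1 Coherence Issue

No learning method can make a coherence bound benefit from a large $q$. Suppose that $h\ge1$ and that (8), or the stronger condition (2), holds for all nonzero $y\in\mathcal W$. Let $S$ be the union of the spectra of the vectors in $A\mathcal W$. For generic $y\in\mathcal W$, the spectrum of $Ay$ is $S$. Condition (8) forces $r<k$, so $r=|S|$. By (7),
$$\bar\mu(A)\,mr\ge\|(FA)_S\|_F^2\ge\|(FAU)_S\|_F^2=qd.$$
Hence (8) forces
$$h<\frac{\beta m}{(1+\sqrt\beta)d}\le\frac m{2d},\qquad\text{whatever $q$ and $A$ are.} \tag{9}$$
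The following two methods show that LbCNNM itself has no such limit.

#### 3.2.2 Learning the Transform Matrix for Arbitrary Sampling

As in [1], we send $\mathcal W$ to a few low frequencies. Instead of padding with zeros, we then spread $\mathcal W^\perp$ over most of the other frequencies.

> **Algorithm 1: Learning $A$ by PCA and Spreading**
>
> **Input:** $\mathcal W$ with $d<m$, and sizes $q\ge2m$ and $8(d+1)\le k\le q$.
>
> 1. Compute orthonormal bases $U$ of $\mathcal W$ and $U_\perp$ of $\mathcal W^\perp$.
> 2. Set $S=\{j:|j|\le\lfloor d/2\rfloor\}$ and $J=\{j:\|\phi_jP_S\|_2^2\le\beta/2\}$.
> 3. Draw a uniformly random $R\in\mathbb R^{|J|\times(m-d)}$ with orthonormal columns.
> 4. Form $B\in\mathbb R^{q\times m}$ by placing $U^T$ in $d$ of the rows indexed by $S$, placing $RU_\perp^T$ in the rows indexed by $J$, and filling the rest with zeros.
> 5. Return $A=HB$.

The sets $S$ and $J$ are symmetric and disjoint, and (6) gives $|J|\ge3q/4$. So the algorithm is well defined.

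**Theorem 3.4 (Learned Transformation).** *With probability at least $1-2^{-3q/4}$, the output of Algorithm 1 has the following property. For every $\Omega$ with*
$$\lambda\ge C\Big(\frac dq+\frac1k\Big) \tag{10}$$
*and every $y\in\mathbb R^m$, every solution $x$ of (1) satisfies*
$$\|x-y\|_2\le C\lambda^{-1/2}\big(\epsilon+\operatorname{dist}(y,\mathcal W)\big).$$

No estimator can improve the factor $\lambda^{-1/2}$, because two opposite targets in $\mathcal W$ of norm $\epsilon/\sqrt\lambda$ are both consistent with the observation $0$.

**Corollary 3.1.** *Let $\mathcal W$ be uniformly random, and suppose that*
$$\rho\ge C\max\Big\{\Big(\frac dq+\frac1k\Big)^{1/3},\ \frac dm\ln\frac{em}d\Big\}.$$
*With probability at least $1-2e^{-\rho m/14}$, every $\Omega$ with $\rho_0\ge\rho$ satisfies $\lambda\ge\rho^3/576$, and hence (10).*

By Theorem 3.2(a), this is optimal up to a constant whenever the first term dominates. For $q=2m$ and $k=m$ the threshold is $\Theta((d/m)^{1/3})$, with no logarithm. For fixed $\beta$ it decreases like $q^{-1/3}$, until the number of observations is within a logarithmic factor of the unavoidable $d$.

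#### 3.2.3 Learning the Transform Matrix for Forecasting

In forecasting, $\Omega$ is known at training time. The threshold can then be located with its leading constant.

**Theorem 3.5 (Prescribed Sampling Set).** *Fix $\mathcal W$ and $\Omega$.*

*(a) If LbCNNM, with some $A\in\mathbb R^{q\times m}$ and some $k$, recovers every $y\in\mathcal W$, then $G$ is invertible and*
$$q\ge\operatorname{tr}G^{-1}.$$

*(b) For all $\beta_0,\delta\in(0,1]$ there is $C_0=C_0(\beta_0,\delta)$ with the following property. If $G$ is invertible, $k\ge\beta_0q$, $q\ge m$ and*
$$q\ge(1+\delta)\operatorname{tr}G^{-1}+C_0\,(d+1/\lambda), \tag{11}$$
*then LbCNNM with the deterministic transformation of Section 4.5.2 recovers every $y\in\mathcal W$.*

So, when $k/q$ is bounded below and $d+1/\lambda=o(\operatorname{tr}G^{-1})$, the smallest admissible size is
$$q=\max\{m,\ (1+o(1))\operatorname{tr}G^{-1}\}.$$

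For example, let $\mathcal W$ consist of all series of period $p$, where $p$ need not divide $m$, and let $\Omega=\{1,\dots,p\}$. The eigenvalues of $G^{-1}$ are the sizes of the residue classes modulo $p$. Thus $\operatorname{tr}G^{-1}=m$ and $1/\lambda=\lceil m/p\rceil$. With the sizes $q=2m$ and $k=m$ of [1], condition (11) holds with $\delta=1/2$ whenever $C\le p\le m/C$. LbCNNM then forecasts $m-p$ values exactly from a single period, whereas (9) limits coherence bounds to $h<m/(2p)$.

### 3.3 Discussions

**On the models.** Theorem 3.1 covers all targets of low convolution rank, a nonlinear class that depends on $A$. Theorems 3.4 and 3.5 concern a given subspace, which is the setting of the PCA method in [1]. Least squares over $\mathcal W$ is also available there. These two theorems determine how large $q$ must be for LbCNNM to match it.

**On what remains open.** We do not know whether a specially designed square transformation can remove the logarithm in Theorem 3.1. For the PCP-based transformation of [1], our only guarantee is Theorem 3.3.

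## 4 Mathematical Proofs

Write $\omega(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$ for the Gaussian width, where $g$ is a standard Gaussian vector. We use four known facts.

- **Pinching.** The nuclear norm of a matrix is at least the sum of the nuclear norms of any submatrices with pairwise disjoint rows and pairwise disjoint columns. This holds in any orthonormal bases.
- **Directional derivative** [14]. If $Z$ has skinny SVD $U_Z\Sigma V_Z^*$, then the right derivative of $\|Z+tY\|_*$ at $t=0$ is $\operatorname{Re}\langle U_ZV_Z^*,Y\rangle+\|(I-U_ZU_Z^*)Y(I-V_ZV_Z^*)\|_*$.
- **Kashin's theorem** [10], [11]. With probability at least $1-2^{-n}$, every $\xi$ in a uniformly random subspace of $\mathbb R^n$ of a given dimension at most $2n/3$ satisfies $\|\xi\|_1\ge c_0\sqrt n\|\xi\|_2$.
- **Talagrand's comparison** [15, Sections 8.5–8.6]. Suppose that a process indexed by a set $K$ of unit vectors has subgaussian increments, $\|Z_v-Z_{v'}\|_{\psi_2}\le L\|v-v'\|_2$. Then $\sup_{v,v'}|Z_v-Z_{v'}|\le CL(\omega(K)+u)$ with probability at least $1-2e^{-u^2}$.

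**Lemma 4.1.** *Let $z,w\in\mathbb R^q$.*

*(a) If $|\hat z_j|\le|\hat w_j|$ for all $j$, then $N(z)\le N(w)$. The conclusion is strict if one of these inequalities is strict.*

*(b) For $\xi\in\mathbb C^q$ and an orthogonal projection $Q$, we have $\|\operatorname{diag}(\xi)\Phi Q\|_*\ge\sum_j|\xi_j|\,\|\phi_jQ\|_2^2$. In particular,*
$$N(z)\ge\beta\|\hat z\|_1\ge kq^{-1/2}\|Hz\|_1. \tag{12}$$

*(c) If $S$ contains the spectrum of $z$, then*
$$N(z+w)-N(z)\ge\|X(w)P_S^\perp\|_*-\|X_S(w)\|_*. \tag{13}$$

*Proof.* (a) We have $N(z)=\operatorname{tr}\big(\sum_j|\hat z_j|^2\phi_j^*\phi_j\big)^{1/2}$. Adding a nonzero positive semidefinite matrix lowers no eigenvalue and raises at least one.

(b) Right multiplication by $\Phi^*$ preserves the nuclear norm. Apply pinching to the diagonal entries of the product. For (12), take $Q=I_k$ and use (3).

(c) The rows of $X(\cdot)P_S^\perp$ indexed by $S$ vanish, as do the rows of $X(z)$ outside $S$. Split the rows along $S,S^c$ and the columns along $P_S,P_S^\perp$. Pinching gives
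$$N(z+w)\ge\|X_S(z+w)\|_*+\|X(w)P_S^\perp\|_*.$$
The triangle inequality finishes the proof. ∎

The next lemma adapts the argument of [9] to Haar matrices.

**Lemma 4.2.** *Let $f:\mathbb R^m\to\mathbb R$ be 1-Lipschitz, let $K$ be a set of unit vectors, and let $O$ be Haar. With probability at least $1-2e^{-u^2}$,*
$$\sup_{v,v'\in K}|f(Ov)-f(Ov')|\le C(\omega(K)+u)/\sqrt m.$$

*Proof.* The vectors $a=(v+v')/2$ and $b=(v-v')/2$ are orthogonal. Given $Oa$, the vector $Ob$ is uniform on the sphere of radius $\|b\|_2$ in $(Oa)^\perp$. The increment $f(Oa+Ob)-f(Oa-Ob)$ is an odd 2-Lipschitz function of $Ob$. By concentration on the sphere, its subgaussian norm is at most $C\|v-v'\|_2/\sqrt m$. Now apply Talagrand's comparison. ∎

Define the 1-Lipschitz function $f_\rho(v)=\min_{|\Omega|=\rho m}\|\mathcal P_\Omega v\|_2$. The following is a version of the estimate in [8].

**Lemma 4.3.** *A uniformly random unit vector $v\in\mathbb R^m$ satisfies $f_\rho(v)\ge\rho^{3/2}/12$ with probability at least $1-2e^{-\rho m/7}$.*

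*Proof.* Write $v=g/\|g\|_2$ and $n=\rho m$. The number of $i$ with $|g_i|\le\rho/4$ is binomial with mean at most $n/5$. By Chernoff's bound it reaches $n/2$ with probability at most $e^{0.3n}(2/5)^{n/2}\le e^{-n/7}$. Otherwise $f_\rho(g)^2\ge n\rho^2/32$. Finally, $\|g\|_2\le2\sqrt m$ with probability at least $1-e^{-m/2}$. ∎

We also need a standard width estimate. If $K\subset\mathbb R^p$ consists of unit vectors of $\ell_1$ norm at most $s$, then
$$\omega(K)\le ts+\big(pe^{-t^2/2}\big)^{1/2}\qquad\text{for all } t\ge0. \tag{14}$$
Indeed, $\langle g,v\rangle\le t\|v\|_1+\|(|g|-t)_+\|_2$ and $\mathbb E(|g_1|-t)_+^2\le e^{-t^2/2}$.

### 4.1 Proof of Theorem 3.1

Let $a=x-y$, and let $S$ be the spectrum of $Ay$, so that $|S|\le r$. Since $y$ is feasible, $N(Ax)\le N(Ay)$. By (13) and the triangle inequality,
$$N(Aa)\le\|X(Aa)P_S\|_*+\|X_S(Aa)\|_*. \tag{15}$$
Both matrices have rank at most $r$ and Frobenius norm at most $\sqrt k\|a\|_2$. Thus (12) gives $\|HAa\|_1\le2\sqrt{r/\beta}\,\|a\|_2$. So either $a=0$, or $O^Ta/\|a\|_2$ lies in the deterministic set
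$$K=\{v\in\mathbb R^m:\|v\|_2=1,\ \|HA_0v\|_1\le2\sqrt{r/\beta}\}.$$

We may assume that $K$ is nonempty. The isometry $HA_0$ preserves Gaussian width, so (14) with $t^2=2\ln(k/r)$ yields
$$\omega(K)\le\sqrt{r/\beta}\,\big(1+\sqrt{8\ln(k/r)}\big)\le3\sqrt{(r/\beta)\ln(ek/r)}.$$
Apply Lemma 4.3 to $Ov_0$ for one fixed $v_0\in K$. Apply Lemma 4.2 to $f_\rho$, with $u$ a small constant multiple of $\sqrt{\rho^3m}$. The hypothesis on $\rho$ makes the deviation at most $\rho^{3/2}/24$.

With the stated probability, therefore, $f_\rho(Ov)\ge\rho^{3/2}/24$ for all $v\in K$. This event does not depend on $y$ or $\Omega$. On it,
$$\rho^{3/2}\|a\|_2/24\le f_\rho(a)\le\|\mathcal P_\Omega a\|_2\le2\epsilon.\qquad∎$$

### 4.2 Proof of Theorem 3.2

#### 4.2.1 A Hard Target

**Lemma 4.4.** *Let $d\ge2$ and $\rho\le1/60$. For every $A$ and $\mathcal W$, there are a nonzero $y\in\mathcal W$ and a set $\Omega$ of size $\rho m$ such that*
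$$\|\mathcal P_\Omega y\|_2\le\frac{1000\rho^{3/2}}{k\eta}\,N(Ay).$$

*Proof.* Take $y=Ug$ with $g$ standard Gaussian in $\mathbb R^d$, and put $\theta=k\eta\sqrt d/11$. At least $m/2$ rows of $U$ have norm at most $\sqrt{2d/m}$. Fix such a row $i$, and a unit vector $v$ of which it is a multiple.

Write $g=\gamma v+Eg'$, where the columns of $E$ are an orthonormal basis of $v^\perp$. Then $\gamma$ and $g'$ are independent standard Gaussians, and $|y_i|\le|\gamma|\sqrt{2d/m}$. By (4) and (12),
$$N(AUEg')\ge Z:=\frac{k}{2\sqrt q}\|HAUEg'\|_1+\frac12\sqrt{\frac k{d-1}}\,\|g'\|_1 .$$

The variable $Z$ is a sum of absolute values of centered Gaussians. Let $\sigma$ be the sum of their standard deviations. The rows of $HAUE$ have norms at most 1, and their squared norms sum to $d-1$. Therefore
$$\sigma\ge\frac{k(d-1)}{2\sqrt q}+\frac{\sqrt{k(d-1)}}2\ge\frac{k\eta\sqrt d}4 .$$
We have $\mathbb EZ=\sqrt{2/\pi}\,\sigma\ge2\theta$ and $\mathbb EZ^2\le\sigma^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\theta)\ge1/(2\pi)$.

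One of the two numbers $N(AU(\gamma v\pm Eg'))$ is at least $N(AUEg')$. By the symmetry of $g'$, it follows that $\mathbb P(N(Ay)\ge\theta\mid\gamma)\ge1/(4\pi)$. For $t=60\rho\le1$ we have $\mathbb P(|\gamma|\le t)\ge0.48t$, and so
$$\mathbb P\big(N(Ay)\ge\theta\ \text{ and }\ |y_i|\le t\sqrt{2d/m}\big)\ge t/30=2\rho .$$

Summing over these rows shows that, for some outcome, at least $\rho m$ of these events occur together. Let $\Omega$ consist of $\rho m$ of the corresponding indices. Then $\|\mathcal P_\Omega y\|_2\le85\rho^{3/2}\sqrt d$ and $\sqrt d\le11N(Ay)/(k\eta)$. ∎

#### 4.2.2 Part (a)

The vector $\mathcal P_\Omega y$ is feasible when $\epsilon=0$. So recovery of $y$ implies
$$N(Ay)\le N(A\mathcal P_\Omega y)\le k\|\mathcal P_\Omega y\|_2. \tag{16}$$
If $\rho\le1/60$, Lemma 4.4 now gives $1000\rho^{3/2}\ge\eta$, as claimed. If $\rho>1/60$, the claim follows from $\eta^2\le2$. ∎

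#### 4.2.3 Part (b)

We improve (16) by a logarithm, in the spirit of the $\ell_1$ quotient property [16]. Put $L=\ln(1/\rho)$, and let $f$ be the Euclidean distance to the cube $\{v:\|v\|_\infty\le\frac14\sqrt{L/m}\}$.

For small $\rho$ we have $\mathbb P(|g_1|\ge\sqrt L)\ge2\rho^{2/3}$. By Chernoff's bound and the bound on $\|g\|_2$ used above, with probability at least $1-2e^{-\rho m}$ the vector $g/\|g\|_2$ has at least $\rho^{2/3}m$ entries of modulus at least $\frac12\sqrt{L/m}$. In that case $f(g/\|g\|_2)\ge\frac14\rho^{1/3}\sqrt L$.

By (14) with $t^2=2L$, the set of $\rho m$-sparse unit vectors has width at most $\sqrt{\rho m}(1+\sqrt{2L})$. Apply Lemma 4.2 to this set and the Haar matrix $HA$, with $u=\sqrt{\rho m}$. The deviation is at most $C\sqrt{\rho L}$, which is less than $\frac14\rho^{1/3}\sqrt L$ for small $\rho$. Hence, with probability at least $1-4e^{-\rho m}$,
$$\|HAw\|_\infty\ge\tfrac14\sqrt{L/m}\,\|w\|_2\qquad\text{for all $\rho m$-sparse } w. \tag{17}$$

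Suppose that (17) holds and that $y$ is recovered from $\Omega$, where $|\Omega|=\rho m$. By optimality, the norm $N(A\,\cdot)$ has a subgradient $w$ at $y$ that is supported on $\Omega$. This means that $\langle w,y\rangle=N(Ay)$ and $|\langle w,v\rangle|\le N(Av)$ for all $v$.

Take $v=A^TH\mathbf 1_j$. Then $Av$ is a unit vector of convolution rank at most 2, so $N(Av)\le\sqrt{2k}$. Thus $\|HAw\|_\infty\le\sqrt{2k}$, and (17) gives
$$N(Ay)\le\|w\|_2\|\mathcal P_\Omega y\|_2\le k\sqrt{32/(\beta L)}\,\|\mathcal P_\Omega y\|_2.$$

Apply Lemma 4.4 to the $r$-dimensional subspace described after Theorem 3.2. Recovery of the resulting target would imply
$$32\cdot10^6\rho^3\ge\beta L\eta^2\ge\beta Lr/m.$$
This contradicts the hypothesis when $c$ is small. ∎

### 4.3 Proof of Theorem 3.3

#### 4.3.1 The Error Bound

If $h=0$, the bound is immediate. Otherwise $r<k$, so the spectrum $S$ of $Ay$ has size $r$, and (15) holds for $a=x-y$. Write $a=a_1+a_2$ with $a_2=\mathcal P_\Omega a$, and put $\kappa=h\bar\mu(A)$. By (4) and (7),
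$$\|X(Aa_1)\|\le\|FAa_1\|_\infty\le\sqrt\kappa\|a_1\|_2.$$
In addition, each row of $X_S(Aa_1)$ has norm at most $\sqrt{\beta\kappa}\|a_1\|_2$. Therefore
$$\|X(Aa)P_S\|_*\le r\sqrt\kappa\|a_1\|_2+\sqrt{rk}\|a_2\|_2,$$
$$\|X_S(Aa)\|_*\le r\sqrt{\beta\kappa}\|a_1\|_2+\sqrt{rk}\|a_2\|_2 .$$

On the other hand,
$$k\|a_1\|_2^2=\langle X(Aa_1),X(Aa)\rangle\le\sqrt\kappa\|a_1\|_2\,N(Aa).$$
Combining these estimates with (15) gives $(1-\tau)\|a_1\|_2\le2\sqrt\tau\|a_2\|_2$. Consequently,
$$\|a\|_2\le\Big(1+\frac{4\tau}{(1-\tau)^2}\Big)^{1/2}\|a_2\|_2\le\frac{1+\tau}{1-\tau}\,2\epsilon .$$

#### 4.3.2 Optimality of the Constant

We may assume $\delta<\sqrt\beta$. Let $\ell=1/\beta$, let $h\ge2$ be a multiple of $\ell$, and let $n$ be large and odd. Set $m=q=hn$ and $k=q/\ell$.

The sets $J=\{j:|j|\le(n-1)/2\}$ and $h\mathbb Z_q$ each consist of $0$ and $(n-1)/2$ pairs $\{j,-j\}$. So some permutation $\pi$ of $\mathbb Z_q$ with $\pi(-j)=-\pi(j)$ maps $J$ onto $h\mathbb Z_q$. Define $A$ by $(FAv)_j=(Fv)_{\pi(j)}$. This matrix is real and orthogonal. Its columns have unimodular Fourier transforms, so $\bar\mu(A)=1$.

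Let the missing set be $n\mathbb Z_q$, which has size $h$. The vector $a=\mathbf 1_{n\mathbb Z_q}/h$ is supported on it and satisfies $FAa=\mathbf 1_J$. Choose a symmetric $S\subset J\cap\ell\mathbb Z_q$ whose size $r$ satisfies
$$\tau=\frac{(1+\sqrt\beta)r}{\beta n}\to1+\frac\delta2\qquad(n\to\infty),$$
and define $y$ by $FAy=\mathbf 1_S$.

The $k$ vectors $\phi_l^*/\sqrt\beta$, $l\in\ell\mathbb Z_q$, form an orthonormal basis of $\mathbb C^k$. Hence the right derivative of $N(A(y-ta))$ at $t=0$ is
$$-r\sqrt\beta+\|\operatorname{diag}(\mathbf 1_J)\Phi P_S^\perp\|_* .$$

In that basis, the last matrix has entries $\Pi_{jl}/\sqrt\beta$ for $j\in J$ and $l\in\ell\mathbb Z_q\setminus S$. There are at most $\beta n+1-r$ columns with $l\in J$, each of norm at most 1. The other columns form a matrix of rank at most $n$. By (5), its squared Frobenius norm is at most
$$\beta^{-1}\sum_{t\ge1}\frac{2\min(t,n)}{4t^2}=\mathcal O(\beta^{-1}\ln n).$$
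The derivative is therefore at most $\beta n(1-\tau)+\mathcal O(\sqrt{\beta^{-1}n\ln n})$. This is negative for large $n$, so $y$ is not a minimizer. ∎

### 4.4 Proofs of Theorem 3.4 and Corollary 3.1

Since $m-d\le2|J|/3$, Kashin's theorem applies to the range of $R$ with the stated probability. For $a\in\mathbb R^m$, write $a=a_1+a_2$ with $a_1\in\mathcal W$ and $a_2\perp\mathcal W$. We bound the two terms of (13) separately.

#### 4.4.1 Bounding $\|X(Aa)P_S^\perp\|_*$

For $j\in J$ we have $\|\phi_jP_S^\perp\|_2^2\ge\beta/2$. By Lemma 4.1(b), (3) and $HA=B$,
$$\|X(Aa)P_S^\perp\|_*\ge\tfrac12\beta\sqrt q\,\|RU_\perp^Ta\|_1\ge c_1k\|a_2\|_2. \tag{18}$$

#### 4.4.2 Bounding $\|X_S(Aa)\|_*$

Put $z=Aa_1$. Its spectrum lies in $S$, and $X_S(Aa)=X_S(z)$. Cut $S$ into intervals of at most $\lceil1/\beta\rceil$ integers. Since $|S|\le d+1$, at most $1+\beta d$ intervals are needed.

Let $I$ be one of them, with midpoint $j_0$, and let $t_0=(k-1)/2$. Up to unimodular row and column factors, $X_I(z)$ has entries
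$$q^{-1/2}\,\hat z_j\exp\big(-2\pi\mathrm i(j-j_0)(t-t_0)/q\big),\qquad j\in I,\ 0\le t<k.$$
Here $|j-j_0|\le1/(2\beta)$ and $|t-t_0|\le k/2$. Expand the exponential in its Taylor series. The $p$th term is a matrix of rank at most one and norm at most $\frac{(\pi/2)^p}{p!}\sqrt\beta\|\hat z_I\|_2$. Hence $\|X_I(z)\|_*\le5\sqrt\beta\|\hat z_I\|_2$.

Summing over $I$ with the Cauchy–Schwarz inequality gives
$$\|X_S(Aa)\|_*\le5\sqrt{k(1+\beta d)}\,\|a_1\|_2=5k\eta\|a_1\|_2. \tag{19}$$

#### 4.4.3 The Error Bound

Let $y_0$ be the projection of $y$ onto $\mathcal W$. Put $s=\|y-y_0\|_2$ and $a=x-y_0$. Then $N(Ax)\le N(Ay)\le N(Ay_0)+ks$. By (13), (18) and (19),
$$c_1\|a_2\|_2\le5\eta\|a_1\|_2+s .$$
Feasibility gives
$$\sqrt\lambda\|a_1\|_2\le\|\mathcal P_\Omega a_1\|_2\le2\epsilon+s+\|a_2\|_2 .$$

With a suitable constant in (10), we have $5\eta/c_1\le\sqrt\lambda/2$. The two inequalities then yield $\|a_1\|_2\le C\lambda^{-1/2}(\epsilon+s)$ and $\|a_2\|_2\le C(\epsilon+s)$. Since $\lambda\le1$ and $\|x-y\|_2\le\|a\|_2+s$, Theorem 3.4 follows. ∎

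#### 4.4.4 The Corollary

Take $U$ uniformly random. The unit sphere of $\mathbb R^d$ has a $(\rho^{3/2}/24)$-net of size at most $(72\rho^{-3/2})^d$. The hypothesis makes this at most $e^{\rho m/14}$.

By Lemma 4.3 and a union bound, with the stated probability $f_\rho(Uv)\ge\rho^{3/2}/12$ for every $v$ in the net. Since $f_\rho$ is 1-Lipschitz, $f_\rho(Uv)\ge\rho^{3/2}/24$ for every unit vector $v$. Thus $\lambda\ge\rho^3/576$ whenever $\rho_0\ge\rho$. ∎

### 4.5 Proof of Theorem 3.5

#### 4.5.1 Necessity

Let $M=HAU$, so that $M^TM=I_d$. Applying (12) and (16) to $y=Uv$ gives
$$\|Mv\|_1\le\sqrt q\,\|G^{1/2}v\|_2\qquad\text{for all } v\in\mathbb R^d.$$
Hence $G$ is invertible. For $s\in\{\pm1\}^q$, take $v=G^{-1}M^Ts$ and use $s^TMv\le\|Mv\|_1$. This gives $s^TMG^{-1}M^Ts\le q$. The average of the left side over $s$ is $\operatorname{tr}G^{-1}$, which proves (a).

#### 4.5.2 Constructing the Transformation

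Let $\lambda=\lambda_1\le\dots\le\lambda_d\le1$ be the eigenvalues of $G$. Choose an orthonormal basis $u_1,\dots,u_d$ of $\mathcal W$ in which $G$ is diagonal with these entries. For $\lambda_i<1$ put
$$v_i=\frac{\mathcal P_\Omega u_i-\lambda_iu_i}{\sqrt{\lambda_i(1-\lambda_i)}} .$$
These vectors are orthonormal and orthogonal to $\mathcal W$. If $\mathcal P_\Omega a=0$, then
$$|\langle v_i,a\rangle|\ge\sqrt{\lambda_i}\,|\langle u_i,a\rangle|\ \ \text{when }\lambda_i<1,\qquad\langle u_i,a\rangle=0\ \ \text{when }\lambda_i=1. \tag{20}$$
So a feasible move along $u_i$ forces a move along $v_i$. We make the latter expensive by copying $v_i$ into about $1/\lambda_i$ separated frequency bands.

*Slots.* Put $\alpha=\delta/10$, $\Delta=\lceil(\alpha\beta_0)^{-2}\rceil$ and $D=\lceil2\Delta/\alpha\rceil$. Pack the frequencies $0<j<q/2$ with disjoint intervals of $D+2\Delta$ integers, called *slots*. There are at least
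$$\frac{q-2}{2(1+\alpha)D}-1$$
of them. The *core* of a slot consists of its middle $D$ integers.

For a slot $I$, define an isometry $E_I:\mathbb R^{2D}\to\mathbb R^q$ as follows. The vector $FE_I\xi$ equals $\sqrt{q/2}\,(\xi_{2l-1}+\mathrm i\xi_{2l})$ at the $l$th core frequency, equals the conjugate value at the opposite frequency, and vanishes elsewhere.

Let $\nu(\xi)$ be the nuclear norm of the core rows of $X(E_I\xi)$. A shift in frequency multiplies the columns by unimodular factors, so the norm $\nu$ does not depend on $I$. As in Lemma 4.1(a), it is nondecreasing in each $|\xi_l|$.

*Allocation.* Split $1,\dots,d$ into consecutive groups of size $2D$, the last possibly smaller. Let $\gamma_b$ be the least eigenvalue in group $b$, and put
$$n_b=\big\lfloor(1-2\alpha)^{-2}/\gamma_b\big\rfloor+1.$$
Give each group its own *home* slot $I_b$. Let $S$ be the union of the home cores and their negatives, so that $|S|\le d+2D$.

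Call a slot *clean* if $\|\phi_jP_S\|_2\le\alpha\beta_0$ throughout its core. Home slots are not clean. By (6), at most $(d+2D)/(\alpha\beta_0)^2$ slots are not clean.

For $b\ge2$, the number $1/\gamma_b$ is at most the average of $1/\lambda_i$ over group $b-1$. Therefore
$$\sum_bn_b\le d+(1-2\alpha)^{-2}\Big(\frac1\lambda+\frac{\operatorname{tr}G^{-1}}{2D}\Big).$$
Since $(1+\alpha)(1-2\alpha)^{-2}\le1+\delta$, condition (11) with $C_0$ large enough provides at least $\sum_bn_b$ clean slots. Choose disjoint families $\mathcal C_b$ of $n_b$ clean slots.

*The transformation.* If $i$ is the $l$th index of group $b$, set
$$Au_i=E_{I_b}\mathbf 1_l,\qquad Av_i=n_b^{-1/2}\sum_{I\in\mathcal C_b}E_I\mathbf 1_l\quad(\text{when }\lambda_i<1).$$
This maps an orthonormal system to an orthonormal system. Since $q\ge m$, it extends to a transformation $A$, and any extension will do.

#### 4.5.3 Sufficiency

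Let $y\in\mathcal W$, let $a\ne0$ satisfy $\mathcal P_\Omega a=0$, and put $w=Aa$. We must show that $N(Ay+w)>N(Ay)$. Let $\xi_b\in\mathbb R^{2D}$ list the numbers $\langle u_i,a\rangle$ for $i$ in group $b$, padded with zeros.

Suppose first that every $\xi_b$ vanishes. Then $Ay$ and $w$ have disjoint supports in the real Fourier basis of sines and cosines. So $|F(Ay+w)|^2=|FAy|^2+|Fw|^2$ entrywise, and Lemma 4.1(a) gives the strict inequality.

Now suppose that some $\xi_b\ne0$. Obtain $w'$ from $w$ by deleting its components along the vectors $E_{I_b}\mathbf 1_l$ left unused by the last group. The vector $Ay$ has no such components, so Lemma 4.1(a) gives $N(Ay+w)\ge N(Ay+w')$. Moreover $E_{I_b}^Tw'=\xi_b$, and hence
$$\|X_S(w')\|_*\le2\sum_b\nu(\xi_b). \tag{21}$$

Consider $Y=X(w')P_S^\perp\Phi^*$, which has the same nuclear norm as $X(w')P_S^\perp$. Fix a clean slot $I$ and put $\zeta_I=E_I^Tw$. For $j$ in its core, the $j$th row of $Y$ is
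$$\hat w_j\big(\Pi_{j,:}-\phi_jP_S\Phi^*\big).$$
The rows $\hat w_j\Pi_{j,:}$, with $j$ in the core, form a matrix of nuclear norm $\nu(\zeta_I)$. By (5), the part of $\Pi_{j,:}$ outside $I$ has norm at most $(2\Delta)^{-1/2}\le\alpha\beta_0$. Since $I$ is clean, $\|\phi_jP_S\Phi^*\|_2\le\alpha\beta_0$.

It follows that the submatrix of $Y$ with rows in the core and columns in $I$ has nuclear norm at least
$$\nu(\zeta_I)-2\alpha\beta_0\sum_{j\in\text{core}}|\hat w_j|\ \ge\ (1-2\alpha)\,\nu(\zeta_I),$$
where the last step uses Lemma 4.1(b). The submatrix at the opposite frequencies is its complex conjugate, because $P_S$ is real. Pinching and the triangle inequality give
$$\|X(w')P_S^\perp\|_*\ge2(1-2\alpha)\sum_b\nu\Big(\sum_{I\in\mathcal C_b}\zeta_I\Big). \tag{22}$$

If $i$ is the $l$th index of group $b$ and $\lambda_i<1$, then the $l$th coordinate of $\sum_{I\in\mathcal C_b}\zeta_I$ is $\sqrt{n_b}\langle v_i,a\rangle$. By (20), every coordinate of this sum is at least as large in modulus as the corresponding coordinate of $\sqrt{n_b\gamma_b}\,\xi_b$. The monotonicity of $\nu$, together with (13), (21) and (22), now yields
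$$N(Ay+w)-N(Ay)\ge2\sum_b\big((1-2\alpha)\sqrt{n_b\gamma_b}-1\big)\,\nu(\xi_b)>0,$$
by the choice of $n_b$. ∎

## 5 Conclusion

The sampling bound $1-\mathcal O(1/r)$ describes LbCNNM only for exceptional transformations, and we found its sharp form. For most transformations, and for transformations learned from generic low-rank data, the threshold under arbitrary sampling follows a cube-root law whose exponent no transformation can improve. Overcompleteness lowers this threshold at the optimal rate, although coherence bounds cannot show it. When the sampling set is known in advance, the required size of the transformation is governed by $\operatorname{tr}G^{-1}$, with leading constant one.
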